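# DERANDOMIZING ZEROTH-ORDER NONSMOOTH OPTIMIZATION HAS A SHARP EXPONENTIAL COST BEYOND WEAK CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order methods find $(\delta,\epsilon)$-stationary points of Lipschitz functions with $\mathcal O(d\delta^{-1}\epsilon^{-3})$ evaluations by probing random directions. We determine the cost of removing this randomness when the objective is a weakly convex function minus a convex $\Lambda$-Lipschitz function. On this class, deterministic first-order methods have dimension-free complexity. We prove that deterministic methods using exact function values need about $\exp\big(d\Lambda^2/(2\epsilon^2+12\Lambda^2)\big)$ evaluations. We also give a deterministic momentum method that uses $(1+\Lambda^2/\epsilon^2)^{d/2}$ evaluations, up to a polynomial factor. For $\Lambda\ll\epsilon$ the exponent is therefore $d\Lambda^2/(2\epsilon^2)$, including the constant. Polynomial complexity is possible exactly when $\Lambda=\mathcal O(\epsilon\sqrt{\log d/d})$, and for $\Lambda\le\epsilon/(40\sqrt d)$ the randomized rate is attained deterministically up to logarithms. The lower bound uses optimal transport to pass two convex functions, with very different slopes, through the same values at exponentially many arbitrary points.

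## 1 INTRODUCTION

We consider the problem

$$\min_{w\in\mathbb R^d} f(w), \tag{1}$$

where $f$ is Lipschitz, possibly nonsmooth and nonconvex, and accessible only through its values. The usual substitute for a gradient is

$$\hat g_\nu(w)=\frac d{2\nu}\big(f(w+\nu u)-f(w-\nu u)\big)u,\qquad u\sim\mathrm{Unif}(\mathbb S^{d-1}). \tag{2}$$

With this estimator, Kornowski & Shamir (2024) find a $(\delta,\epsilon)$-stationary point in $\mathcal O(d\delta^{-1}\epsilon^{-3})$ evaluations. Anonymous (2027) obtain the same rate for ZO-SGDM-PR, a momentum method with periodic resetting. The only curvature property their analysis needs is weak convexity of the smoothed objective, and it traces the factor $d$ to the second moment of (2).

When values are noiseless, the direction $u$ is the only randomness that affects the iterates of ZO-SGDM-PR. It does two jobs. It turns values into a gradient estimate, and it replaces $f$ by a weakly convex surrogate. The second job looks unnecessary when $f$ is nearly weakly convex to begin with, so we ask:

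> How far from weakly convex can the objective be before the random direction becomes indispensable?

We measure the distance from weak convexity by the Lipschitz constant $\Lambda$ of a convex function $h$ for which $f+h$ is weakly convex. For example, a weakly convex loss with the penalty $\Lambda(\|w\|_1-\|w\|_2)$ has this form. With subgradients, a deterministic method pays only a factor linear in $\Lambda$ and nothing in $d$ (Kong & Lewis, 2022). One might therefore expect a deterministic zeroth-order method to cost a further polynomial in $d$. This expectation fails even when $\Lambda$ is far below the target accuracy.

**Contributions.** Let $Q$ be the deterministic number of exact evaluations needed to find a $(\delta,\epsilon)$-stationary point. When the other parameter ratios are polynomial in $d$, we prove

$$\log Q=\frac{d\Lambda^2}{2\epsilon^2}+\mathcal O\Big(\log d+\frac{d\Lambda^4}{\epsilon^4}\Big). \tag{3}$$

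The lower bound (Theorem 1) holds for piecewise affine objectives and extends to algorithms with few random bits. At $\Lambda=\epsilon$ it gives a class that is solved by $\mathcal O(1)$ deterministic subgradient queries or $\mathcal O(d)$ randomized evaluations, but requires $\exp(\Omega(d))$ deterministic evaluations.

The upper bounds (Theorems 2 and 3) keep the recursion of ZO-SGDM-PR and replace (2) by a deterministic search. Table 1 compares these results with earlier ones.

Table 1: Queries needed for $(\delta,\epsilon)$-stationarity. Here $\rho$ is the weak-convexity modulus of $f+h$.

| Oracle | Randomized | Reference | Range of $\Lambda$ | Queries |
|---|---|---|---|---|
| Values | Yes | Kornowski & Shamir (2024); Anonymous (2027) | unrestricted | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ |
| First-order | No | Kong & Lewis (2022) | any given | $\mathcal O\big(\delta^{-1}\epsilon^{-3}(1+\frac{\Lambda+\rho\delta}{\epsilon})\big)$ |
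| First-order | No | Kornowski (2026); Ding & Yuan (2026) | unrestricted | $\exp(\Omega(d))$ |
| Values | No | **Theorem 1** | any given | $\Omega\big(\exp\frac{d\Lambda^2}{2\epsilon^2+12\Lambda^2}\big)$ |
| Values | No | **Theorem 2** | any given | $\mathrm{poly}\cdot(1+\Lambda^2/\epsilon^2)^{d/2}$ |
| Values | No | **Theorem 3** | $\le\epsilon/(40\sqrt d)$ | $\tilde{\mathcal O}(d\delta^{-1}\epsilon^{-3})$ |

## 2 RELATED WORK

**Determinism with first-order information** Deterministic algorithms have no dimension-free guarantee on general Lipschitz functions (Jordan et al., 2023). Kornowski (2026) and Ding & Yuan (2026) strengthened this to exponential lower bounds. The instances of Ding and Yuan are differences of convex functions, but the convex correction they exhibit has a Lipschitz constant proportional to the number of interpolated points. Growth of this kind is unavoidable for a first-order lower bound, because the method of Kong & Lewis (2022) is polynomial in $\Lambda$. These constructions therefore do not apply when $\Lambda$ is bounded. For weakly convex objectives, Ji & Yuan (2026) derandomized the online-to-nonconvex conversion, again using subgradients.

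**Lower bounds for function values** For convex minimization with exact values, Kerger (2026) proved a nearly quadratic deterministic lower bound, and Zhang et al. (2026) proved a randomized counterpart. Peng et al. (2026) study the price of determinism for smooth nonconvex objectives. All of these bounds are polynomial in $d$. To our knowledge, no superpolynomial bound was known for bounded $\Lambda$ and $\rho$.

Superpolynomial bounds are known for minimizing functions that are uniformly close to convex (Singer & Vondrák, 2015; Risteski & Li, 2016). They also apply to randomized algorithms, so they do not measure the value of randomness. The scale $\sqrt{\log N/d}$ in our results is familiar from deterministic volume approximation (Bárány & Füredi, 1987).

**Notation** The norm $\|\cdot\|$ is Euclidean, $e_1,\dots,e_d$ is the standard basis, and $\sigma$ is the uniform probability measure on $\mathbb S^{d-1}$. The Clarke subdifferential is $\partial f$. A function $F$ is $\rho$-weakly convex if $F+\frac\rho2\|\cdot\|^2$ is convex.

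## 3 PRELIMINARIES

**Definition 1** ($(\delta,\epsilon)$-stationarity)**.** *Let $\partial_\delta f(w)=\operatorname{conv}\bigcup_{\|y-w\|\le\delta}\partial f(y)$. The point $w$ is $(\delta,\epsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta f(w))\le\epsilon$.*

**Assumptions** Throughout, $d\ge4$, $G\ge3\epsilon$, $\Delta\ge3\delta\epsilon$ and $\rho,\Lambda\ge0$.

**Assumption 1.** *The function $f$ is $G$-Lipschitz and $f(0)-\inf f\le\Delta$.*

**Assumption 2.** *There is a convex $\Lambda$-Lipschitz function $h$ such that $f+h$ is $\rho$-weakly convex.*

Let $\mathcal F$ be the class satisfying both assumptions. An algorithm knows the constants but not $h$. It adaptively queries exact values $f(x)$, has unlimited computation, and may output an unqueried point. We write $Q$ for the least number of queries with which a deterministic algorithm finds a $(\delta,\epsilon)$-stationary point of every $f\in\mathcal F$.

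**Geometry of the sphere** We use the following published facts.

**Lemma 1** (Cap bound and Lévy's isoperimetric inequality; see Ball, 1997)**.** *For $r\in[0,1)$, the cap $\{u\in\mathbb S^{d-1}:u_1\ge r\}$ has measure at most $\exp(-dr^2/2)$. If a closed set has measure at least that of a cap, then its closed geodesic neighborhood of any radius has measure at least that of the corresponding neighborhood of the cap.*

**Lemma 2** (Böröczky & Wintsche, 2003)**.** *For $r\in[d^{-1/2},1)$, there is a set $U\subset\mathbb S^{d-1}$ of size $\mathcal O\big(d^{3/2}\log d\,(1-r^2)^{-(d-1)/2}\big)$ such that the caps $\{z:\langle u,z\rangle\ge r\}$, $u\in U$, cover the sphere.*

By separation, the covering property says that $\operatorname{conv}U$ contains the ball of radius $r$ about the origin.

**Consequences of Assumption 2** The upper bounds use Assumption 2 only through the next lemma.

**Lemma 3.** *Let $f\in\mathcal F$.*

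*(a) If $\bar y=\sum_i\alpha_iy_i$ is a convex combination and $s^2=\sum_i\alpha_i\|y_i-\bar y\|^2$, then*

$$f(\bar y)\le\sum_i\alpha_if(y_i)+\Lambda s+\tfrac\rho2s^2.$$

*(b) For every $y$, there is $p$ with $\operatorname{dist}(p,\partial f(y))\le\Lambda$ such that, for all $x$,*

$$f(x)\ge f(y)+\langle p,x-y\rangle-\Lambda\|x-y\|-\tfrac\rho2\|x-y\|^2.$$

*Proof.* For (a), apply Jensen's inequality to $f+h+\frac\rho2\|\cdot\|^2$ and use $\sum_i\alpha_ih(y_i)-h(\bar y)\le\Lambda s$. For (b), the sum rule $\partial f(y)\subseteq\partial(f+h)(y)-\partial h(y)$ gives $p\in\partial(f+h)(y)$ within $\Lambda$ of $\partial f(y)$. Apply the subgradient inequality for $f+h$ and the Lipschitz bound for $h$. □

## 4 MAIN RESULTS

We first state the lower bound, then the deterministic algorithm, and finally the threshold they determine.

### 4.1 LOWER BOUND

The adversary answers zero to every query. We must then find a function in $\mathcal F$ that vanishes on an arbitrary finite set and yet increases along one fixed direction everywhere. Adding a separate correction at each point would make $\Lambda$ grow with the number $n$ of points. The following lemma needs only $\sqrt{2\log(2n)/d}$.

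**Lemma 4** (Two convex interpolants)**.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, and let $r\in(0,1)$ satisfy $2n<\exp(dr^2/2)$. There are a unit vector $z$ and functions $P,H$, each a maximum of $n$ affine functions, such that:*

1. *$P(x_j)=H(x_j)$ for every $j$;*
2. *$P$ is $1$-Lipschitz and $H$ is $r$-Lipschitz;*
3. *$\langle g,z\rangle\ge1-3r^2$ for every $x\in\mathbb R^d$ and $g\in\partial(P-H)(x)$.*

*Proof sketch.* Given values $a_j$ at the points $x_j$, the slopes that a convex interpolant may have at $x_j$ form a polyhedron $C_j$. These polyhedra tile $\mathbb R^d$. Optimal transport lets us choose the values so that each occupies exactly $1/n$ of the unit sphere. A convex set this large comes within $r$ of the origin, and it also comes close to almost every unit vector $z$. We build $H$ from slopes of the first kind and $P$ from slopes of the second. The full proof is in Appendix A.1. □

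**Theorem 1.** *Consider an algorithm that uses at most $N$ evaluations and at most $R\ge0$ random bits. If*

$$2^{R+1}(N+2)<\exp\Big(\frac{d\Lambda^2}{2\epsilon^2+12\Lambda^2}\Big),$$

*then there is a piecewise affine $f\in\mathcal F$, satisfying Assumption 2 with $\rho=0$, on which the output is never $(\delta,\epsilon)$-stationary. In particular,*

$$Q\ge\frac12\exp\Big(\frac{d\Lambda^2}{2\epsilon^2+12\Lambda^2}\Big)-2.$$

*Proof.* See Appendix A.2. □

**Remark** The two interpolants agree in value at the queries and disagree in slope. A single subgradient query would therefore expose the construction. For $\Lambda\ge\epsilon$, the theorem also shows that polynomial query complexity requires $\Omega(d)$ random bits.

### 4.2 A DETERMINISTIC ZO-SGDM-PR

The momentum analysis needs two things from a gradient surrogate. It must account for the change of $f$ along the last step, and it must be close to the Goldstein subdifferential. Fix $\zeta\in(0,\epsilon/5]$ and let $\tau_0=\min\{\delta/8,\zeta/\rho\}$, with $\zeta/0=\infty$.

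**Definition 2.** *A $(\zeta,\kappa)$-oracle takes a point $x$, a unit vector $v$ and a length $\tau\in(0,\tau_0]$. It returns $c\in\mathbb R^d$ with*

$$\langle c,v\rangle\ge\frac{f(x)-f(x-\tau v)}\tau-\zeta,\qquad\operatorname{dist}\big(c,\partial_{\delta/2}f(x)\big)\le\kappa. \tag{4}$$

**Algorithm 1** Deterministic ZO-SGDM-PR

Set $K=\lceil4G^2/\zeta^2\rceil$, $J=\lceil4\Delta/(\delta\zeta)\rceil$, $\beta=1/K$ and $\eta=\delta/(4K\zeta)$. Run $J$ epochs. Each starts with $m_0=0$ and with $w_0$ equal to the last iterate of the previous epoch, or the origin in the first epoch. For $k=1,\dots,K$:

1. Set $w_k=w_{k-1}-\eta m_{k-1}$.
2. If $w_k=w_{k-1}$, set $(x_k,v_k,\tau_k)=(w_k,e_1,\tau_0)$. Otherwise let $v_k$ be the unit direction of the step. Bisect $[w_{k-1},w_k]$, always keeping a half with the larger increment of $f$, until its length $\tau_k$ is at most $\tau_0$. Let $x_k$ be its forward endpoint.
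3. Call the oracle on $(x_k,v_k,\tau_k)$ to obtain $c_k$.
4. Set $m_k=(1-\beta)m_{k-1}+\beta c_k$.

**Output:** $\bar w=\frac1K\sum_{k=1}^Kw_k$ from an epoch with the smallest energy $E=\|m_K\|^2+\beta\sum_{k=1}^K\|m_{k-1}\|^2$.

The recursion, and the energy argument behind the next lemma, are those of Anonymous (2027). Bisection line searches were used for Goldstein stationarity by Davis et al. (2022) and Kong & Lewis (2022).

**Lemma 5.** *Given a $(\zeta,\kappa)$-oracle with $\kappa+4\zeta\le\epsilon$, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point. It makes $\mathcal O(\Delta G^2/(\delta\zeta^3))$ oracle calls, with $\mathcal O(\log(2+\rho\delta/G))$ additional evaluations per call.*

It remains to build the oracle from function values.

**Lemma 6** (Ascent oracle)**.** *Let $U\subset\mathbb S^{d-1}$ be finite, and suppose $\operatorname{conv}U$ contains the ball of radius $r>0$ about the origin. There is a deterministic $(\zeta,\kappa)$-oracle with*

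$$\kappa=\Lambda\frac{\sqrt{1-r^2}}r+2\zeta$$

*that uses $\mathcal O(|U|G^3/(r^2\zeta^3))$ evaluations.*

*Proof sketch.* We climb $f$ minus a smooth penalty, moving in directions from $U$. Where the climb stops, the gradient $c$ of the penalty bounds the increments of $f$ from above in every direction of $U$. Lemma 3(a) extends this bound to all directions, which places $c$ near the Goldstein subdifferential. The full proof is in Appendix B.2. □

**Theorem 2.** *For every $\Lambda\ge0$,*

$$Q=\mathcal O\Big(d^9\,\frac{\Delta G^5}{\delta\epsilon^6}\log\Big(2+\frac{\rho\delta}G\Big)\Big)\cdot\Big(1+\frac{\Lambda^2}{\epsilon^2}\Big)^{d/2}.$$

*Proof.* Set

$$\zeta=\frac\epsilon{6d},\qquad\theta=\max\Big\{\frac\Lambda{(1-1/d)\epsilon},\frac1{\sqrt{d-1}}\Big\},\qquad r=\frac\theta{\sqrt{1+\theta^2}}.$$

Then $r\ge d^{-1/2}$, so we may take $U$ from Lemma 2. Lemma 6 gives $\kappa+4\zeta=\Lambda/\theta+6\zeta\le\epsilon$. Since $(1-1/d)^{-(d-1)}\le3$,

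$$(1-r^2)^{-(d-1)/2}=(1+\theta^2)^{(d-1)/2}\le3(1+\Lambda^2/\epsilon^2)^{d/2}.$$

By Lemma 5 there are $\mathcal O(d^3\Delta G^2/(\delta\epsilon^3))$ calls. Each costs $\mathcal O(d^4|U|G^3/\epsilon^3)$ evaluations, plus the bisection. Multiplying proves the bound. □

We have not optimized the polynomial factor. For small $\Lambda$, a different oracle recovers the randomized rate.

**Lemma 7** (Coordinate oracle)**.** *If $\Lambda\le\zeta/(8\sqrt d)$, there is a deterministic $(\zeta,\zeta)$-oracle that uses $\mathcal O(d\log(dG/\zeta))$ evaluations.*

**Theorem 3.** *If $\Lambda\le\epsilon/(40\sqrt d)$, and in particular for weakly convex objectives,*

$$Q=\mathcal O\Big(\frac{\Delta G^2}{\delta\epsilon^3}\Big[d\log\frac{dG}\epsilon+\log\Big(2+\frac{\rho\delta}G\Big)\Big]\Big).$$

*Proof.* Apply Lemmas 5 and 7 with $\zeta=\epsilon/5$. The lemmas are proved in Appendices B.1 and B.3. □

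**Remark** Both upper bounds are for noiseless values. The coordinate oracle uses spacings that are exponentially small in $d$, so exactness matters for it. The lower bound carries over to stochastic oracles, since a noiseless oracle is a special case.

### 4.3 THE THRESHOLD AND THE FIRST-ORDER COUNTERPART

**Corollary 1.** *Suppose that $G/\epsilon$, $\Delta/(\delta\epsilon)$ and $\rho\delta/G$ are at most polynomial in $d$. Then (3) holds. Moreover, $Q$ is polynomially bounded in $d$ if and only if $\Lambda=\mathcal O(\epsilon\sqrt{\log d/d})$.*

*Proof.* Put $\vartheta=\Lambda/\epsilon$. At least one query is needed, so Theorems 1 and 2 give

$$\frac{d\vartheta^2}{2+12\vartheta^2}-\log6\le\log Q\le\frac{d\vartheta^2}2+\mathcal O(\log d).$$

This proves the second claim. The first follows because the fraction on the left is at least $d\vartheta^2/2-3d\vartheta^4$. □

Thus for $\Lambda\le\epsilon d^{-1/4}$, the complexity equals $\exp(d\Lambda^2/(2\epsilon^2))$ up to polynomial factors. Lemma 3 does not use convexity of $h$. Corollary 1 therefore also holds for the larger class of all $\Lambda$-Lipschitz perturbations of weakly convex functions.

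**Corollary 2.** *Let $G=3\epsilon$, $\Delta=3\delta\epsilon$, $\Lambda=\epsilon$ and $\rho=0$. On $\mathcal F$, a $(\delta,\epsilon)$-stationary point can be found with $\mathcal O(1)$ deterministic first-order queries, or with constant probability using $\mathcal O(d)$ randomized evaluations. Deterministic zeroth-order algorithms need at least $\frac12\exp(d/14)-2$ evaluations.*

*Proof.* Kong & Lewis (2022, Proposition 6.3 and Theorem 6.6) use an oracle that returns a value and a directional subgradient. For $\rho=0$ their method makes at most

$$\Big\lceil\frac{3\Delta}{\delta\epsilon}\Big\rceil\cdot\frac{16G^2}{\epsilon^2}\cdot\Big(1+\Big\lfloor\frac{12\Lambda}\epsilon\Big\rfloor\Big)$$

calls. Kornowski & Shamir (2024) use $\mathcal O(d\Delta G^2/(\delta\epsilon^3))$ evaluations. The last claim is Theorem 1. □

## 5 CONCLUSION

Random directions can be removed at logarithmic cost when the concave part of the objective has Lipschitz constant at most $\epsilon/(40\sqrt d)$. Above that scale, the cost grows as $\exp(\Theta(d\Lambda^2/\epsilon^2))$, up to polynomial factors, until $\Lambda$ reaches $\epsilon$. The linear dimension dependence of zeroth-order nonsmooth optimization thus relies on randomness even on classes where first-order methods need none.

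One regime remains incompletely resolved. For $\Lambda\gg\epsilon$, our bounds place $\log Q$ between $\Omega(d)$ and $\mathcal O(d\log(\Lambda/\epsilon))$. It would also be useful to determine the polynomial factor in Theorem 2.

# A LOWER-BOUND ANALYSIS

### A.1 Proof for Lemma 4

*Step 1: cells of equal measure.* For $a\in\mathbb R^n$, define the closed convex sets

$$C_j=\{g\in\mathbb R^d:\ a_j+\langle g,x_k-x_j\rangle\le a_k\ \text{ for all }k\}.$$

Equivalently, $C_j$ is the set of $g$ for which $j$ maximizes $\langle g,x_k\rangle-a_k$ over $k$. We choose $a$ so that $\sigma(C_j)=1/n$ for all $j$. This is the semi-discrete transport theorem (see Aurenhammer et al., 1998), and we include its short proof. Let

$$\Psi(a)=\int\max_k\big(\langle g,x_k\rangle-a_k\big)\,d\sigma(g)+\frac1n\sum_ka_k.$$

The function $\Psi$ is continuous and is unchanged when a constant is added to every $a_k$. Since $\sigma$ has mean zero, $\Psi(a)\ge\frac1n\sum_ka_k-\min_ka_k$. Hence $\Psi$ is coercive on $\{\sum_ka_k=0\}$ and has a global minimizer.

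Because the points are distinct, ties in the maximum lie on finitely many hyperplanes, which are $\sigma$-null. Dominated convergence gives $\partial\Psi/\partial a_j=1/n-\sigma(C_j)$. This derivative vanishes at the minimizer.

*Step 2: small slopes.* Let $\omega=\sigma\{u:u_1\ge r\}$. By Lemma 1 and the hypothesis, $2n\omega<1$. Let $b_j$ be the point of least norm in $C_j$. If $\|b_j\|>r$, then convexity gives

$$C_j\subseteq\{g:\langle g,b_j/\|b_j\|\rangle\ge r\}.$$

This would imply $1/n\le\omega$, a contradiction. So $\|b_j\|\le r$.

*Step 3: aligned slopes.* Put $\phi=\arcsin r$. Caps of angular radii $\pi/2-\phi$ and $\pi/2+\phi$ have measures $\omega$ and $1-\omega$. By Lemma 1, the geodesic $2\phi$-neighborhood of $C_j\cap\mathbb S^{d-1}$ has measure at least $1-\omega$.

Draw $z\sim\sigma$. With probability at least $1-\omega$, there is a unit vector $g_j\in C_j$ with

$$\langle g_j,z\rangle\ge\cos2\phi=1-2r^2.$$

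Also with probability at least $1-\omega$, we have $\langle b_j,z\rangle\le r\|b_j\|\le r^2$. Since $2n\omega<1$, some $z$ satisfies both conditions for every $j$.

*Step 4: the interpolants.* Define

$$P(x)=\max_j\{a_j+\langle g_j,x-x_j\rangle\},\qquad H(x)=\max_j\{a_j+\langle b_j,x-x_j\rangle\}.$$

Since $g_j,b_j\in C_j$, both functions equal $a_k$ at $x_k$. The Lipschitz bounds follow from $\|g_j\|=1$ and $\|b_j\|\le r$. Finally, $\partial(P-H)(x)\subseteq\operatorname{conv}\{g_j\}-\operatorname{conv}\{b_j\}$, which gives the third property. □

### A.2 Proof for Theorem 1

The hypothesis forces $\Lambda>0$. Let $r^2=\Lambda^2/(\epsilon^2+6\Lambda^2)$, so that $r^2<1/6$.

Run the algorithm on the zero function with each of its $2^R$ seeds. Let $X$ consist of the origin and all resulting queries and outputs. Then $2|X|\le2^{R+1}(N+2)<\exp(dr^2/2)$. Take $P,H,z$ from Lemma 4 for the set $X$.

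We have $1-3r^2>1/2$ and

$$\Lambda^2(1-3r^2)^2>\Lambda^2(1-6r^2)=\epsilon^2r^2.$$

Therefore $A=\min\{2\epsilon,\Lambda/r\}$ satisfies $A(1-3r^2)>\epsilon$. Define

$$f=\max\{A(P-H),\,-\Delta\}.$$

This function vanishes on $X$ and is bounded below by $-\Delta$. Its Lipschitz constant is at most $A(1+r)<3\epsilon\le G$. The function $h=AH$ is convex and $\Lambda$-Lipschitz, and $f+h=\max\{AP,AH-\Delta\}$ is convex. Thus $f\in\mathcal F$, with $\rho=0$.

For every seed, the run on $f$ coincides with the run on the zero function. Its output $\bar w$ therefore lies in $X$. On the closed $\delta$-ball about $\bar w$,

$$A(P-H)>-3\epsilon\delta\ge-\Delta,$$

so $f=A(P-H)$ on a neighborhood of that ball. Every $g\in\partial_\delta f(\bar w)$ then satisfies $\|g\|\ge\langle g,z\rangle\ge A(1-3r^2)>\epsilon$. □

# B CONVERGENCE ANALYSIS

### B.1 Proof for Lemma 5

By (4), $\|c_k\|\le G+\kappa\le2G$, and hence $\|m_k\|\le2G$. Each step has length at most $2G\eta\le\delta\zeta/(8G)$. The bisection therefore takes $\mathcal O(\log(2+\rho\delta/G))$ evaluations. The number of oracle calls is $KJ$.

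Bisection never decreases the average slope of $f$ on the retained segment. So (4) gives

$$\langle c_k,w_k-w_{k-1}\rangle\ge f(w_k)-f(w_{k-1})-\zeta\|w_k-w_{k-1}\|,$$

which is also true for a zero step. Equivalently,

$$\langle c_k,m_{k-1}\rangle\le\frac{f(w_{k-1})-f(w_k)}\eta+\zeta\|m_{k-1}\|.$$

Expand $\|m_k\|^2$ and use $2\zeta\|m_{k-1}\|\le\|m_{k-1}\|^2+\zeta^2$. This yields

$$\|m_k\|^2\le(1-\beta)\|m_{k-1}\|^2+\frac{2\beta(1-\beta)}\eta\big(f(w_{k-1})-f(w_k)\big)+\beta\zeta^2+4\beta^2G^2.$$

Summing over an epoch, with $\beta K=1$ and $4G^2/K\le\zeta^2$, gives

$$E\le\frac{2\beta(1-\beta)}\eta\big(f(w_0)-f(w_K)\big)+2\zeta^2.$$

The objective differences telescope across epochs, and $2\beta/\eta=8\zeta/\delta$. The selected epoch thus satisfies

$$E\le\frac{8\zeta\Delta}{\delta J}+2\zeta^2\le4\zeta^2.$$

By Cauchy–Schwarz, the path of this epoch has length $\eta\sum_k\|m_{k-1}\|\le\eta K\sqrt E\le\delta/2$. Each $x_k$ lies on the path, and $\bar w$ lies in its convex hull. Hence $\partial_{\delta/2}f(x_k)\subseteq\partial_\delta f(\bar w)$ for every $k$.

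The vector $m_K/(1-(1-\beta)^K)$ is a convex combination of the $c_k$, so it is within $\kappa$ of $\partial_\delta f(\bar w)$. Its norm is at most $2\sqrt E\le4\zeta$. Therefore $\operatorname{dist}(0,\partial_\delta f(\bar w))\le\kappa+4\zeta\le\epsilon$. □

### B.2 Proof for Lemma 6

The procedure combines polling, as in direct search (Kolda et al., 2003), with the penalization used to prove approximate mean value theorems (Zagrodny, 1988).

*The procedure.* Given $(x,v,\tau)$, let $x^-=x-\tau v$ and $S=[x^-,x]$, and let $\pi$ be the projection onto $S$. Set

$$s=\frac{f(x)-f(x^-)}\tau,\qquad q=(s-\zeta)v,\qquad\lambda=\frac{5G^2}{\zeta\tau},\qquad t=\frac{r\zeta}\lambda.$$

Note that $t\le\tau$ and $\rho\le\zeta/\tau\le\lambda$. The function $f_q=f-\langle q,\cdot\rangle$ is $3G$-Lipschitz, and $f_q(x)=f_q(x^-)+\zeta\tau$. Define

$$\varphi(y)=f_q(y)-\tfrac\lambda2\operatorname{dist}(y,S)^2.$$

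Start at $y=x$. While some $u\in U$ satisfies $\varphi(y+tu)>\varphi(y)+\lambda t^2/2$, move to $y+tu$ for the first such $u$. When none does, return

$$c=q+\lambda\big(y-\pi(y)\big).$$

*Cost.* For any $y$, writing $D=\operatorname{dist}(y,S)$,

$$\varphi(y)\le f_q(\pi(y))+3GD-\tfrac\lambda2D^2\le f_q(\pi(y))+0.9\,\zeta\tau. \tag{5}$$

Thus $\varphi$ can exceed $\varphi(x)$ by at most $4G\tau$. There are at most $8G\tau/(\lambda t^2)=40G^3/(r^2\zeta^3)$ moves, and each poll costs at most $|U|$ evaluations.

*Location.* From now on $y$ is the final point, so $\varphi(y)\ge\varphi(x)$. This gives $\lambda D^2/2\le3G(\tau+D)$. If $D>\tau$, it would follow that $D\le12G/\lambda<\tau$. Hence $D\le\tau$, and the $t$-ball about $y$ lies within $3\tau\le\delta/2$ of $x$.

*First condition in (4).* If $\pi(y)=x^-$, then (5) gives $\varphi(y)<\varphi(x)$, which is false. So $x^--\pi(y)$ is a strictly negative multiple of $v$. The projection inequality then gives $\langle y-\pi(y),v\rangle\ge0$. Therefore $\langle c,v\rangle\ge s-\zeta$.

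*Second condition in (4).* The function $\langle q,\cdot\rangle+\frac\lambda2\operatorname{dist}(\cdot,S)^2$ is $\lambda$-smooth and has gradient $c$ at $y$. The stopping rule implies

$$f(y+tu)\le f(y)+t\langle c,u\rangle+\lambda t^2\qquad\text{for all }u\in U.$$

Let $z$ be any unit vector, and write $rz=\sum_u\alpha_uu$ as a convex combination. Then $\sum_u\alpha_u\|u-rz\|^2=1-r^2$. Lemma 3(a), together with $\rho t^2\le\lambda t^2=tr\zeta$, gives

$$f(y+trz)-f(y)\le tr\langle c,z\rangle+\Lambda t\sqrt{1-r^2}+2tr\zeta=tr\big(\langle c,z\rangle+\kappa\big).$$

By Lebourg's mean value theorem (Clarke, 1990, Theorem 2.3.7), the left side equals $tr\langle g,z\rangle$ for a Clarke subgradient $g$ at a point of $[y,y+trz]$. So for every unit $z$, some $g\in\partial_{\delta/2}f(x)$ satisfies $\langle g-c,z\rangle\le\kappa$.

Let $g^*$ be the point of the compact convex set $\partial_{\delta/2}f(x)$ nearest to $c$. If $g^*\ne c$, take $z=(g^*-c)/\|g^*-c\|$. Every $g$ in the set has $\langle g-c,z\rangle\ge\|g^*-c\|$. Hence $\|g^*-c\|\le\kappa$. □

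### B.3 Proof for Lemma 7

We treat the coordinates at successively smaller scales, as in lexicographic differentiation (Nesterov, 2005).

*The procedure.* Let $n$ be the least power of two with $n\ge24\sqrt d\,G/\zeta$. Set $t_i=\tau(2n^2)^{-i}$ and $y_0=x$. For $i=1,\dots,d$, consider the slopes

$$s_j=\frac{f(y_{i-1}+(j+1)t_ie_i)-f(y_{i-1}+jt_ie_i)}{t_i},\qquad0\le j\le n.$$

They satisfy $s_n-s_0\le2G$. Bisect the index interval, always keeping a half with the smaller increment of $s$. With $\mathcal O(\log n)$ evaluations this finds $j\in\{1,\dots,n\}$ such that $s_j-s_{j-1}\le2G/n$. Set

$$y_i=y_{i-1}+jt_ie_i,\qquad c_i=\tfrac12(s_j+s_{j-1}).$$

Return $c=(c_1,\dots,c_d)$.

*Analysis.* By construction,

$$f(y_i\pm t_ie_i)-f(y_i)\le t_i(\pm c_i+G/n).$$

Let $y=y_d$. For $0\le i\le d$ we have $\|y-y_i\|\le n\sum_{k>i}t_k\le t_i/n$. The Lipschitz bound transfers all of these inequalities to the single point $y$:

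$$f(y\pm t_ie_i)-f(y)\le t_i(\pm c_i+3G/n),\qquad1\le i\le d.$$

Take $p$ from Lemma 3(b) at $y$, and apply its inequality at $y\pm t_ie_i$. Since $\rho t_i\le G/n$, we obtain $|p_i-c_i|\le\Lambda+4G/n$. Therefore

$$\|p-c\|\le\frac\zeta8+\frac\zeta6=\frac{7\zeta}{24}.$$

As $\operatorname{dist}(p,\partial f(y))\le\Lambda\le\zeta/8$ and $\|y-x\|\le\tau/n$, the second condition in (4) holds with $\kappa=\zeta$.

For the first condition, apply Lemma 3(b) at $y-\tau v$. Using $\rho\tau\le\zeta$ and $\|y-x\|\le\tau/n$,

$$\langle p,v\rangle\ge\frac{f(y)-f(y-\tau v)}\tau-\Lambda-\frac\zeta2\ge\frac{f(x)-f(x-\tau v)}\tau-\frac{2G}n-\Lambda-\frac\zeta2.$$

The three error terms on the right sum to at most $\zeta/12+\zeta/8+\zeta/2=17\zeta/24$. Replacing $p$ by $c$ loses at most a further $7\zeta/24$, which proves (4). □
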